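# On Uncorrelated and Independent Quantization Error for Gaussian Sources: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Akyol and Rose states that, for a memoryless Gaussian vector source under mean squared error, making the reconstruction error independent of the source costs no more rate, asymptotically, than making it uncorrelated. We give a short, self-contained proof that includes the coding part. The quantizer maps the source block to the nearest point of a homogeneous Poisson process shared by encoder and decoder. Translation invariance makes its error independent of the source, and Jensen's inequality bounds both its rate and the rate of every competitor. The proof uses no lattices, typical sequences, channel simulation or rate-distortion theorem. At variable rate, independence is exact for the whole block. At fixed rate, where this is impossible, it holds letter by letter in the limit.

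**Keywords:** Source coding, randomized quantization, uncorrelated error, Gaussian source, Poisson process.

## I. Introduction

Subtractive dithering makes the error of a uniform quantizer independent of its input. Many applications need only the weaker property that error and input be uncorrelated. Akyol and Rose [1] define $R_I(D)$ and $R_U(D)$ as the least achievable rates at distortion $D$ under these two requirements. Their main asymptotic result [1, Theorem 4] is that
$$R_I(D)=R_U(D)$$
for a memoryless Gaussian vector source and mean squared error (MSE).

A proof has two tasks. The first is to bound from below the rate of every code with uncorrelated error. This is done in [1], and earlier by Derpich, Østergaard and Goodwin [2], by extending the worst-noise lemma of [3] through a computation with conditional densities. A well-known alternative uses linear estimation and the maximum entropy property of the Gaussian [4].

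The second task, which holds most of the work, is to reach that bound with quantizers whose error is independent of the source. In [1, Theorem 3] this is sketched as an extension of the rate-distortion theorem. The penalized distortion used there depends on the joint law being optimized, so the standard theorem does not apply directly. Two complete routes are available:

- Derpich, Østergaard and Quevedo [5] use dithered lattices. They rely on the entropy formula of Zamir and Feder [6] and on the existence of lattices with asymptotically Gaussian quantization noise [7].
- One can simulate the Gaussian test channel by the strong functional representation lemma of Li and El Gamal [8] or its recent refinements [9], [10]. The rejection-sampled dithering of Ling and Li [11] is a related construction.

In this paper we show that the nearest-neighbor rule suffices for the second task. The theorem asks only that the law of the error not depend on the input, and this is automatic when the law of the codebook is translation invariant. For a Poisson codebook, distortion and rate then take a few lines each.

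The ingredients have precedents. The distortion computation is Zador's random codebook bound [12] in Poisson form. Stationary point processes serve as channel codebooks in [13]. Bounding an entropy by normalizing weights on Poisson points, and applying Jensen's inequality to the normalizer, is done for marked processes by Flamich, Hill, Alajaji and Linder [9]. Our lower bound is the auxiliary-channel bound [14] with a Gaussian channel. What we contribute is the short proof obtained by combining them.

Section II fixes notation and Section III analyzes the quantizer. The theorem is proved in Sections IV-A and IV-B. Sections IV-C and IV-D, which that proof does not use, treat other readings of the constraints and the corollary drawn in [1]. Section V compares the proof with earlier ones.

## II. Review of Randomized Quantization

### A. Notation and Preliminaries

Logarithms are natural. The source letters $X_1,X_2,\dots\in\mathbb R^K$ are i.i.d. $\mathcal N(0,R_X)$. The matrix $R_X$ may be singular. We exclude only $R_X=0$, for which all rates are zero.

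A *reconstruction* of $X^n$ is any square-integrable $Y^n$ jointly distributed with it. Its error is $S_i=Y_i-X_i$. We put
$$R_S=\frac1n\sum_{i=1}^n\mathbb E[S_iS_i^T],\qquad R_{XS}=\frac1n\sum_{i=1}^n\mathbb E[X_iS_i^T],$$
so that the distortion is $\operatorname{tr}R_S$.

Given a positive definite $K\times K$ matrix $\Gamma$, let $N_1,N_2,\dots$ be i.i.d. $\mathcal N(0,\Gamma)$ and independent of the source. Let $p$ and $q$ be the densities of $N^n$ and $X^n+N^n$, and put
$$\Sigma=R_X+\Gamma,\qquad F(\Gamma)=I(X_1;X_1+N_1)=\frac12\log\frac{\det\Sigma}{\det\Gamma}.$$

We use the following standard form of Jensen's inequality. If $g>0$ satisfies $\mathbb E\,g(X,y)=1$ for every $y$, and $\log g(X,Y)$ is integrable, then
$$I(X;Y)\ge \mathbb E\log g(X,Y).\tag{1}$$
Indeed, the difference is the divergence of $P_{XY}$ from the probability measure $g\cdot(P_X\times P_Y)$.

### B. Randomized Quantizers

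A randomized quantizer outputs $Y^n=Q(X^n,Z)$. Here $Z$ is independent of the source and known to encoder and decoder, and $Q(\cdot,z)$ takes countably many values for each $z$. As in [1], its variable rate is $H(Y^n|Z)/n$. If $Q(\cdot,z)$ always takes at most $M$ values, its fixed rate is $(\log M)/n$, which is no smaller. Since $Z$ is independent of $X^n$,
$$H(Y^n|Z)=I(X^n;Y^n|Z)=I(X^n;Y^n,Z)\ge I(X^n;Y^n).\tag{2}$$

## III. Nearest-Neighbor Poisson Quantizer

We use three elementary properties of a Poisson process $Z\subset\mathbb R^d$ of constant intensity $1/V$ [15]:

- Its law is invariant under volume-preserving affine maps.
- It misses a given set of volume $tV$ with probability $e^{-t}$.
- For $f\ge0$, $\ \mathbb E\sum_{y\in Z}f(y)=V^{-1}\int f$.

**Lemma 1.** *Let $\Gamma\succ0$ and $d=nK\ge2$. There is a randomized quantizer for which $S^n$ is independent of $X^n$, $\mathbb E[S_iS_i^T]\preceq\Gamma$ for all $i$, and*
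$$H(Y^n|Z)\le nF(\Gamma)+\tfrac12\log(4d).$$

*Proof.* Give $\mathbb R^d$ the norm $\|s\|_\Gamma^2=\sum_i s_i^T\Gamma^{-1}s_i$. The ball of radius $\sqrt d$ has volume
$$V=\frac{(\det\Gamma)^{n/2}(\pi d)^{d/2}}{(d/2)!}.$$
Let $Z$ be a Poisson process of intensity $1/V$. Let $Y^n$ be the point of $Z$ nearest to $X^n$, which is almost surely unique.

*Independence.* Given $X^n=x$, the error is the point of $Z-x$ nearest to the origin. The law of $Z-x$ does not depend on $x$.

*Distortion.* Put $T=(\|S^n\|_\Gamma^2/d)^{d/2}$. The event $T>t$ says that $Z$ misses a ball of volume $tV$, so $T$ is exponential with mean one. By concavity,
$$c:=\mathbb E\|S^n\|_\Gamma^2/d=\mathbb E\,T^{2/d}\le1.$$
The law of $(\Gamma^{-1/2}S_i)_{i\le n}$ is rotation invariant, so $\mathbb E[S_iS_i^T]=c\Gamma\preceq\Gamma$. By independence, also $\mathbb E[Y_iY_i^T]\preceq\Sigma$.

*Rate.* Let $W=\sum_{y\in Z}q(y)$, so that $\mathbb EW=1/V$. Given $Z$, the numbers $q(y)/W$ form a probability distribution on the codebook. Entropy is at most cross-entropy, and $\mathbb E\log W\le\log\mathbb EW$. Hence
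$$
\begin{aligned}
H(Y^n|Z)&\le\mathbb E\log\frac{W}{q(Y^n)}\le-\log V+\frac n2\log\det(2\pi\Sigma)+\frac d2\\
&=nF(\Gamma)+\log\Big[(d/2)!\,(2e/d)^{d/2}\Big].
\end{aligned}
$$
By Stirling's formula, the bracket is at most $\sqrt{\pi d}\,e^{1/(6d)}\le\sqrt{4d}$. ∎

## IV. Asymptotic Analysis

### A. Rate-Distortion Functions

Consider sequences of randomized quantizers with block lengths tending to infinity and $\limsup\operatorname{tr}R_S\le D$. Let $R_U(D)$ and $R_I(D)$ be the infima of the upper limits of their variable rates under the respective constraints

- **(U)** $R_{XS}\to0$;
- **(I)** $S^n$ is independent of $X^n$ for every quantizer in the sequence.

Constraint (U) is weaker than the uncorrelatedness required in [1], and (I) is stronger than the independence required there. Equality under these definitions is therefore the stronger statement; see Corollary 1.

Define
$$G(D)=\inf\{F(\Gamma):\Gamma\succ0,\ \operatorname{tr}\Gamma\le D\},\qquad G(0)=\infty.$$
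This nonincreasing function is right-continuous. For $D>0$ this follows from $F(\Gamma/a)\le F(\Gamma)+\frac K2\log a$ for $a\ge1$. At zero it follows from $G(\delta)\ge\frac12\log\det(I_K+R_X/\delta)$.

### B. Gaussian Vector Source with MSE Distortion

Below, $\|\cdot\|$ is the operator norm.

**Lemma 2.** *For every reconstruction and every $\varepsilon>0$,*
$$\frac1nI(X^n;Y^n)\ge F(R_S+\varepsilon I_K)-\frac K\varepsilon\|R_{XS}\|.$$

*Proof.* Take $\Gamma=R_S+\varepsilon I_K$. By convolution $q(y)=\mathbb E\,p(y-X^n)$, so (1) applies to $g(x,y)=p(y-x)/q(y)$. Inserting the two Gaussian densities gives
$$\frac1nI(X^n;Y^n)\ge F(\Gamma)+\frac12\operatorname{tr}\big[\Sigma^{-1}(R_X+R_S+2R_{XS})-\Gamma^{-1}R_S\big].\tag{3}$$
The last term equals $\frac\varepsilon2\operatorname{tr}(\Gamma^{-1}-\Sigma^{-1})+\operatorname{tr}(\Sigma^{-1}R_{XS})$. Since $\Sigma\succeq\Gamma\succeq\varepsilon I_K$, it is at least $-K\|R_{XS}\|/\varepsilon$. ∎

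The parameter $\varepsilon$ serves only to cover singular errors and approximate uncorrelatedness. If $R_{XS}=0$ and $R_S\succ0$, one takes $\Gamma=R_S$ and the trace in (3) vanishes.

**Theorem 1** ([1, Theorem 4]). *For a memoryless Gaussian vector source, MSE distortion and every $D\ge0$,*
$$R_I(D)=R_U(D)=G(D).$$
*The same value is the infimum of $I(X_1;X_1+S)$ subject to $\mathbb E|S|^2\le D$, whether $S$ is required to be independent of $X_1$ or only uncorrelated with it.*

*Proof.* Constraint (I) implies (U), so Lemma 1 gives $R_U(D)\le R_I(D)\le G(D)$.

Conversely, take a sequence admissible for $R_U(D)$ and fix $\varepsilon>0$. Eventually $\operatorname{tr}(R_S+\varepsilon I_K)\le D+2K\varepsilon$. By (2) and Lemma 2, the rates are at least $G(D+2K\varepsilon)-o(1)$. Letting $\varepsilon\downarrow0$ gives $R_U(D)\ge G(D)$.

Both single-letter infima are at least $G(D)$, by Lemma 2 with $n=1$ and $\varepsilon\downarrow0$. Both are at most $G(D)$, by taking $S=N_1$. ∎

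### C. Letterwise Constraints and Fixed Rate

The constraints in [1] are imposed on each letter as $n\to\infty$. They can be read exactly or in the limit:

- (a) $\mathbb E[X_iS_i^T]=0$ for all $i$;
- (b) $\max_i\|\mathbb E[X_iS_i^T]\|\to0$;
- (c) $\max_iI(X_i;S_i)\to0$;
- (d) $S_i$ is independent of $X_i$ for all $i$.

Reading (d) is impossible at fixed rate. To see this, choose $r$ with $P(|S_1|\le r)\ge\frac12$. For $P_{X_1}$-almost every $x$, with probability at least $\frac12$ some codeword has its first letter within distance $r$ of $x$. The source is unbounded, so there are infinitely many disjoint balls of this kind. The expected number of codewords is therefore infinite.

All remaining readings give the same answer.

**Corollary 1.** *For the source of Theorem 1, the least achievable variable rate is $G(D)$ under each of (a)–(d). The least achievable fixed rate is $G(D)$ under each of (a)–(c).*

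*Proof.* For the lower bounds it suffices that each reading imply (U). This is clear except for (c). Apply (1) to $(X_i,S_i)$ with
$$g(x,s)=\exp\big\{t(u^Tx)(v^Ts)-\tfrac12t^2(u^TR_Xu)(v^Ts)^2\big\}.$$
Averaging over $i$ and optimizing over $t$ gives, for all $u,v\in\mathbb R^K$,
$$(u^TR_{XS}v)^2\le2(u^TR_Xu)(v^TR_Sv)\max_iI(X_i;S_i)\to0.$$

At variable rate, the quantizer of Lemma 1 satisfies all four readings.

At fixed rate we use the usual truncation. Let $\operatorname{tr}\Gamma\le D$ and $R>F(\Gamma)$. Fix a quantizer from Lemma 1 with rate below $R$, and apply independent copies of it to consecutive blocks of total length $n$. Let $A$ be the event that the output has conditional probability below $e^{-nR}$ given the codebooks. By the law of large numbers, $P(A)\to0$.

On $A$, output instead a shared standard Gaussian block $U^n$ independent of everything else. This leaves at most $e^{nR}+1$ codewords. By Cauchy–Schwarz, it adds $o(1)$ to the distortion. The new error $\tilde S_i$ is a function of $(S_i,1_A,U_i-1_AX_i)$, and $I(X_i;S_i)=0$. The chain rule therefore gives
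$$I(X_i;\tilde S_i)\le H(1_A)+h(U_i-1_AX_i)-h(U_i)\le H(1_A)+\tfrac12\mathbb E[|X_i|^21_A].$$
This tends to zero uniformly in $i$, and so does
$$E_i:=\mathbb E[\tilde S_iX_i^T]=\mathbb E[(U_i-X_i-S_i)X_i^T1_A].$$
Thus (b) and (c) hold.

For (a), note that the new output satisfies $\mathbb E[\tilde Y_iX_i^T]=(I_K+E_iR_X^+)R_X$, where $R_X^+$ is the pseudoinverse. Multiplying $\tilde Y_i$ by $(I_K+E_iR_X^+)^{-1}=I_K+o(1)$ makes the error exactly uncorrelated and changes the distortion by $o(1)$. ∎

### D. The Role of Randomization

Akyol and Rose infer from their theorem that the asymptotically optimal quantizer with uncorrelated error is randomized [1, Corollary 1]. This is valid as a statement about attaining the bound, in the following form (cf. [2, Theorem 1]).

**Corollary 2.** *Let $R_X\succ0$ and $D>0$. Suppose a reconstruction has $R_{XS}=0$, $\operatorname{tr}R_S\le D$ and $I(X^n;Y^n)=nG(D)$. Then $S^n$ is nondegenerate Gaussian and independent of $X^n$. In particular, $Y^n$ is not a function of $X^n$.*

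*Proof.* By Lemma 2, $F(R_S+\varepsilon I_K)$ stays bounded as $\varepsilon\downarrow0$, so $R_S\succ0$. Take $\Gamma=R_S$. Since $F(\Gamma)\ge G(D)$, equality holds in (3), and hence in (1).

Thus the law of $X^n$ given $Y^n=y$ equals its law given $X^n+N^n=y$. So $X^n$ is the sum of $LY^n$ and an independent Gaussian vector whose law is determined by $R_X$ and $\Gamma$. Here $L$ applies the invertible matrix $R_X\Sigma^{-1}$ to each letter. Dividing characteristic functions determines the law of $Y^n$, which must then be that of $X^n+N^n$. Hence $(X^n,S^n)$ has the law of $(X^n,N^n)$. ∎

Deterministic quantizers can nevertheless *approach* the bound under constraint (a). Let $K=1$, $R_X=\sigma^2$ and $R>0$. The classical rate-distortion theorem [16] provides deterministic quantizers with centroid reconstructions, rates tending to $R$, and distortions $D^*\to\sigma^2e^{-2R}$. Rotate coordinates so that every letter has distortion $D^*$. This is possible because every real symmetric matrix is orthogonally similar to one with constant diagonal.

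Now scale the output by $\sigma^2/(\sigma^2-D^*)$, as in [1, Section IV-A]. The centroid property gives $\mathbb E[X_iS_i]=0$ for all $i$, and the distortion becomes
$$\frac{\sigma^2D^*}{\sigma^2-D^*}\longrightarrow D=\frac{\sigma^2}{e^{2R}-1}.$$
For this $D$ we have $G(D)=\frac12\log(1+\sigma^2/D)=R$.

## V. Discussion

The proof of Theorem 1 consists of Lemmas 1 and 2. Beyond basic properties of entropy, it uses three elementary facts about Poisson processes, the volume of a ball and Stirling's formula. The same Gaussian density $q$ assigns the codeword probabilities in Lemma 1 and supplies the lower bound in Lemma 2.

For the lower bound the saving is modest. Lemma 2 is the known inequality of [1], [2] and [4] for uncorrelated error. It is arranged so that no conditional density, differential entropy or estimator is needed. Discrete reconstructions and singular covariances therefore require no separate treatment.

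The main saving is in the coding part. The lattice route [5] needs an existence theorem for good lattices, an entropy formula for dithered quantizers, and a comparison of lattice noise with Gaussian noise. Poisson channel simulation [8], [9] attaches arrival times to the codewords and selects one by likelihood ratios. It must then identify the law of the selected codeword and control its index or arrival time. That method proves much more, since it reproduces a prescribed channel exactly. The equality $R_I(D)=R_U(D)$ needs only translation invariance and a second moment, and Lemma 1 obtains both from the nearest-neighbor rule.

## References

[1] E. Akyol and K. Rose, "On constrained randomized quantization," arXiv:1206.2974, 2012.

[2] M. S. Derpich, J. Østergaard, and G. C. Goodwin, "The quadratic Gaussian rate-distortion function for source uncorrelated distortions," *Proc. Data Compression Conf.*, 2008; arXiv:0801.1703.

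[3] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[4] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] M. S. Derpich, J. Østergaard, and D. E. Quevedo, "Achieving the quadratic Gaussian rate-distortion function for source uncorrelated distortions," arXiv:0801.1718, 2008.

[6] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[7] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.

[9] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

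[10] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[11] C. W. Ling and C. T. Li, "Rejection-sampled universal quantization for smaller quantization errors," arXiv:2402.03030, 2024.

[12] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[13] V. Anantharam and F. Baccelli, "Information-theoretic capacity and error exponents of stationary point processes under random additive displacements," arXiv:1012.4924, 2010.

[14] D. M. Arnold, H.-A. Loeliger, P. O. Vontobel, A. Kavčić, and W. Zeng, "Simulation-based computation of information rates for channels with memory," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] J. F. C. Kingman, *Poisson Processes*. Oxford University Press, 1993.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
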